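\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cok}{\operatorname{cok}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Sur}{\operatorname{Sur}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Pin}{\Pi_{\mathrm{in}}}
\newcommand{\Pout}{\Pi_{\mathrm{out}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\title{Regular graphs of large girth with prescribed Smith group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $r\geq 3$. We determine which finite abelian groups are cokernels of adjacency matrices (Smith groups) of $r$-regular graphs and, for each fixed group, which sufficiently large numbers $n$ of vertices are possible. The answer is unchanged if the graph must be connected and have girth at least $c\log n$, for a small constant $c>0$. In particular, there are $r$-regular graphs of logarithmic girth with determinant $\pm r$. We prove the analogous result for directed graphs. For a sum of $r$ independent uniform permutation matrices, with $n$ in a fixed class modulo $r$, we also find the limiting distribution of the cokernel at any finite set of primes containing those that divide $r$.
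\end{abstract}

\maketitle

\section{Introduction}

The Smith group of a graph with $n\times n$ adjacency matrix $A$ is $\cok A=\Z^n/A\Z^n$. When $A$ is nonsingular, this is a finite group of order $|\det A|$. Much is known about such groups for random matrices, if one looks at finitely many primes. Friedman and Washington \cite{FW} found the Cohen--Lenstra distribution for Haar random $p$-adic matrices, and Wood extended this to matrices with independent entries \cite{WoodCL} and treated symmetric matrices \cite{WoodS}. For random $r$-regular graphs and digraphs with fixed $r\geq3$, Huang \cite{Huang} and M\'esz\'aros \cite{Mes} proved asymptotic nonsingularity, and M\'esz\'aros found the law of the sandpile group. Using his mixing theorems, Nguyen and Wood \cite{NW} found the law of the Smith group at primes not dividing $r$ for sums of permutation matrices, and at primes not dividing $2r$ for unions of perfect matchings.

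Nguyen and Wood make two further observations. In the directed model the cokernel has a distinguished coset, and because of it the moments at primes dividing $r$ depend on the arithmetic of $n$. Also, each single finite group has limiting probability zero of being the whole cokernel. Thus the limit laws suggest that there are restrictions involving $n$, but they cannot tell us whether a given group ever occurs. This leads to the following.

\begin{question}
Which finite abelian groups are Smith groups of $r$-regular graphs, and on how many vertices? Does the answer change for graphs that look locally like trees, as random regular graphs do?
\end{question}

One might expect it to change. For connected $r$-regular graphs whose girth tends to infinity, McKay \cite{McKay} showed that the order of the sandpile group grows at the exponential rate given by the spectral measure of the $r$-regular tree. Applied formally to the adjacency matrix, the same principle would give $|\det A|^{2/n}\to (r-1)^{r-1}/r^{r-2}>1$. We show that large girth in fact excludes no group.

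Write $\rk_2G$ for the dimension of $G/2G$ over $\Z/2\Z$. Call a pair $(G,n)$, with $G$ a finite abelian group, \emph{admissible} if $\rk_2G\equiv n\pmod 2$ and there are a nondegenerate quadratic form $Q:G\to\Q/\Z$ and an element $x\in G$ of order $r$ with
\[
Q(x)=\frac{n}{2r}.
\]
This depends on $n$ only modulo $2r$.

\begin{theorem}\label{T:sym}
Let $r\geq3$ and let $G$ be a finite abelian group.
\begin{enumerate}
\item If $G$ is the Smith group of an $r$-regular graph on $n$ vertices, then $(G,n)$ is admissible.
\item For each $\epsilon>0$ there is $c=c(r,\epsilon)>0$ with the following property. If $(G,n)$ is admissible and $n\geq n_0(r,\epsilon,G)$, then at least $n^{(r/2-\epsilon)n}$ connected simple $r$-regular graphs on $\{1,\dots,n\}$ have girth at least $c\log n$ and Smith group $G$.
\end{enumerate}
\end{theorem}

There are at most $n^{rn/2}e^{O(n)}$ labelled $r$-regular graphs, so the constant $r/2$ is best possible. If we forget $n$, the condition becomes explicit.

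\begin{corollary}\label{C:groups}
Let $r\geq 3$, and let $2^e$ be the largest power of $2$ dividing $r$. A finite abelian group $G$, with Sylow $2$-subgroup $G_2$, is the Smith group of an $r$-regular graph if and only if it has an element of order $r$ and one of the following holds:
\begin{enumerate}
\item $r$ is odd and $\rk_2G$ is even;
\item $r$ is even, $\rk_2G$ is even, and $|2^{e-1}G_2|\geq4$;
\item $r$ is even, $\rk_2G$ is odd, and $\Z/2^e\Z$ is a direct summand of $G$.
\end{enumerate}
Moreover, there is $c>0$ such that for every large $n$ coprime to $r$ with $rn$ even, some connected $r$-regular graph on $n$ vertices has girth at least $c\log n$ and determinant $\pm r$.
\end{corollary}

For example, the finite Smith groups of cubic graphs are exactly the abelian groups of even $2$-rank and order divisible by $3$.

Now we turn to directed graphs with loops allowed, that is, to $\{0,1\}$ matrices with $r$ ones in each row and column. The girth of such a matrix means the girth of the bipartite graph that it defines on its rows and columns. For an integer $a$, put
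\[
\kappa_a(G)=\#\{(x,\chi)\ :\ x\in G\text{ has order }r,\ \chi\in\Sur(G,\Z/r\Z),\ \chi(x)=a \bmod r\}.
\]

\begin{theorem}\label{T:dir}
Let $r\geq3$ and let $G$ be a finite abelian group.
\begin{enumerate}
\item If $G$ is the cokernel of an $n\times n$ integer matrix with all row and column sums $r$, then $\kappa_n(G)>0$.
\item For each $\epsilon>0$ there is $c=c(r,\epsilon)>0$ with the following property. If $\kappa_n(G)>0$ and $n\geq n_0(r,\epsilon,G)$, then at least $n^{(r-\epsilon)n}$ such matrices have entries in $\{0,1\}$, girth at least $c\log n$, and cokernel $G$.
\end{enumerate}
\end{theorem}

The same number $\kappa_a(G)$ describes the new distributions whose moments were computed in \cite[Section 5]{NW}, where the authors ask for a better understanding of them.

\begin{theorem}\label{T:law}
Let $r\geq3$, and let $D_n$ be a sum of $r$ independent uniform $n\times n$ permutation matrices. Let $P$ be a finite set of primes containing those that divide $r$. For every integer $a$ and every finite abelian $P$-group $G$,
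\[
\lim_{\substack{n\to\infty\\ n\equiv a\ (\mathrm{mod}\ r)}}\P\big((\cok D_n)_P\simeq G\big)=\frac{\kappa_a(G)}{|\Aut(G)|}\prod_{p\in P}\prod_{j\geq1}(1-p^{-j}).
\]
\end{theorem}

For any finite abelian $G$ we have $\kappa_a(G)=\kappa_a(G_P)$. So Theorems~\ref{T:dir} and \ref{T:law} give a local-global principle: $G$ occurs for all large $n\equiv a\pmod r$ exactly when every such $G_P$ has positive limiting probability.

The closest earlier results that we know concern the order of the group and impose no girth condition. Newman \cite{Newman} showed that the determinant of a $\{0,1\}$ matrix with line sums $r$ is a multiple of $r\gcd(n,r)$. Li, Olesky, Stanford and van den Driessche \cite{LOSD} proved his conjecture that this value is attained for $1\leq r<n$ and $(n,r)\neq(4,2)$. Further determinant values are studied in \cite{LLR}. For fixed $r\geq3$ and large $n$, Theorem~\ref{T:dir} with $G$ cyclic of order $r\gcd(n,r)$ shows that the minimum is attained at logarithmic girth.

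There is also a parallel in topology. Brock and Dunfield \cite{BD} constructed closed hyperbolic $3$-manifolds with prescribed first homology and large injectivity radius at most points. They asked whether an integer homology sphere can have large injectivity radius at every point. Theorem~\ref{T:sym} is an analog for graphs of this stronger statement. Our graphs do not come from a tower of normal covers, so they do not address L\"uck's determinant approximation conjecture, for which see Kammeyer's counterexample \cite{Kam}.

The main step of our proof is the construction of a \emph{wire}: a piece of $r$-regular graph, with large girth and two distant ends, that can replace an edge without changing the Smith group. We get it from a linear circuit of large girth in which every output equals the sum of all the inputs, up to a common sign. The circuit begins as a butterfly with scrambled connections, in the spirit of splitter networks \cite{Upfal}. Short cycles would be forced in its last layers. We avoid them by computing some outputs first and using these to make many copies of the unfinished part. Individual connections are chosen by a switching argument of the kind used by Erd\H{o}s and Sachs \cite{ES}.

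\subsection{Notation}
Throughout, $r\geq3$ is fixed and $q=r-1$. We write $\one$ for an all-ones vector, $\Sur(G,V)$ for the set of surjective homomorphisms, and $V[r]$ for the $r$-torsion of $V$. A finite $P$-group has order divisible only by primes in $P$, and $G_P=G\otimes\prod_{p\in P}\Z_p$. A nondegenerate quadratic form on $G$ is a map $Q:G\to\Q/\Z$ with $Q(jy)=j^2Q(y)$ for $j\in\Z$, such that $\langle y,z\rangle=Q(y+z)-Q(y)-Q(z)$ is a perfect bilinear pairing. An integer matrix is \emph{even} if it is symmetric with even diagonal, and \emph{unimodular} if its determinant is $\pm1$. Bipartite graphs have black and white vertices, which index the rows and the columns of the biadjacency matrix. Loops and double edges count as cycles.

\section{Restrictions on the Smith group}\label{S:nec}

Call a square integer matrix $M$ \emph{balanced} if all its row and column sums are divisible by $r$. For such $M$, define an element of $\cok M$ and a surjection $\cok M\to\Z/r\Z$ by
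\[
x_M=[M\one/r],\qquad \chi_M([v])=\one^Tv \bmod r.
\]
If $M$ is nonsingular, then $jx_M=0$ exactly when $j\one/r$ is integral, so $x_M$ has order $r$. If $M$ is also even, then $Q_M([v])=\frac12v^TM^{-1}v$ is a nondegenerate quadratic form on $\cok M$, the discriminant form. We have
\begin{equation}\label{E:inv}
\chi_M(x_M)=\frac{\one^TM\one}{r} \bmod r,\qquad Q_M(x_M)=\frac{\one^TM\one}{2r^2}\bmod 1.
\end{equation}
An even matrix is alternating modulo $2$, so it has even rank modulo $2$. Hence its size has the same parity as $\rk_2\cok M$. When $M$ has size $n$ and all line sums equal to $r$, we have $\one^TM\one=rn$. This proves part (1) of Theorems~\ref{T:sym} and \ref{T:dir}.

We will change matrices by the following operation.

\begin{lemma}\label{L:schur}
Let $M=\left(\begin{smallmatrix}A&B\\C&U\end{smallmatrix}\right)$ be balanced, with $U$ unimodular. Then $M'=A-BU^{-1}C$ is balanced, and there is an isomorphism $\cok M\simeq\cok M'$ identifying $x_M,\chi_M$ with $x_{M'},\chi_{M'}$. If $M$ is even, then so is $M'$, and when the cokernel is finite the isomorphism identifies $Q_M$ with $Q_{M'}$.
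\end{lemma}

We say that $M'$ is obtained by \emph{eliminating} $U$, or the vertices that index it.

\begin{proof}
The map $\pi(v,w)=v-BU^{-1}w$ is onto, its kernel lies in the image of $M$, and $\pi M(y,z)=M'y$. So $\pi$ induces an isomorphism of cokernels, with inverse $[v]\mapsto[(v,0)]$. Since $\pi(M\one/r)=M'\one/r$, the row sums of $M'$ are divisible by $r$ and $x_M$ goes to $x_{M'}$. Transposing gives the claim for column sums. The inverse map clearly preserves $\chi$. If $M$ is even, then $M'=Z^TMZ$ with $Z=\left(\begin{smallmatrix}I\\-U^{-1}C\end{smallmatrix}\right)$, so $M'$ is even. Finally, in the nonsingular case $(M')^{-1}$ is the upper left block of $M^{-1}$.
\end{proof}

\section{Networks and wires of large girth}\label{S:wire}

In this section we fix an integer $g\geq2$ and put
\[
h=2g+6,\qquad N=q^h,\qquad \Delta=r^{g+2}.
\]
Since $q^2>r\geq3$, we have $N>3\Delta$.

A \emph{partial graph} has $r$ half-edges at each vertex. Some of them are joined in pairs to form edges, and the others are \emph{free}. Distances between half-edges are the distances between their vertices. At most $\Delta$ half-edges lie within distance $g$ of a given one.

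\begin{lemma}\label{L:join}
Consider a partial graph of girth greater than $g$.
\begin{enumerate}
\item A given free half-edge can be joined to any other, with at most $\Delta$ exceptions, so that the girth stays greater than $g$.
\item Two disjoint sets of free half-edges, of the same size and at least $N$ each, can be joined by a bijection so that the girth stays greater than $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use any half-edge at distance greater than $g$. For (2), take a largest partial matching between the two sets that keeps the girth above $g$, and measure distances in the resulting graph. Suppose that $\alpha$ in the first set and $\beta$ in the second are unmatched. By (1), there are at least $N-\Delta>2\Delta$ matched pairs. So some pair $\alpha'\beta'$ has both members at distance greater than $g$ from both $\alpha$ and $\beta$. Replace this pair by $\alpha\beta'$ and $\alpha'\beta$.

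A cycle through a new edge contains either an old path from $\{\alpha,\beta\}$ to $\{\alpha',\beta'\}$, or an old path from $\alpha'$ to $\beta'$ avoiding the deleted edge. Either path has length at least $g$, so the cycle is longer than $g$. This contradicts maximality.
\end{proof}

A \emph{gate} consists of a black and a white vertex joined by an edge. The other $q$ half-edges at the black vertex are its \emph{inputs}, and those at the white vertex are its \emph{outputs}. A \emph{network} is a sequence of gates in which some outputs are joined to inputs of later gates. It has equally many free inputs and free outputs, and this number $k$ is its \emph{width}.

Place indeterminates $\xi_1,\dots,\xi_k$ on the free inputs, and let each output of a gate carry minus the sum of the values entering that gate. The free outputs then carry $T\xi$, for an integer \emph{transfer matrix} $T$. To write this in matrices, let $U_0$ be the biadjacency matrix of the network. It is triangular with ones on the diagonal. Let $\Pin$ be the incidence matrix of black vertices with free inputs, and $\Pout$ that of free outputs with white vertices. The vector $w$ of values at the white vertices satisfies $U_0w+\Pin\xi=0$, so
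\begin{equation}\label{E:T}
T=-\Pout U_0^{-1}\Pin.
\end{equation}

\begin{proposition}\label{P:sum}
Let $L\geq5h$ be an integer and $k=q^L$. There is a connected network of width $k$ and girth greater than $g$, with at most $2LNk$ gates, in which every free output carries
\[
S=(-1)^L(\xi_1+\dots+\xi_k).
\]
\end{proposition}

\begin{proof}
A \emph{packet of level $t$} is a set of $q^t$ free outputs whose values add up to $(-1)^tS$. A \emph{unit} is a free output carrying $S$, which is the same as a packet of level $0$. To \emph{split} a packet of level $t\geq1$, join its members bijectively to the inputs of $q^{t-1}$ new gates. For each $i\leq q$, the $i$th outputs of these gates form a packet of level $t-1$, whichever bijection we use. Put $\ell=h+g\leq 2h$.

\emph{Step 1: splitting large packets.} Start with $q^{L-1}$ disjoint gates, whose outputs form $q$ packets of level $L-1$. Split every packet of level greater than $\ell$, using Lemma~\ref{L:join}(2), until the free outputs are partitioned into $q^{L-\ell}$ packets of level $\ell$.

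\emph{Step 2: making some units.} Treat these packets one at a time. Split the packet, then split just one of the $q$ resulting packets, and continue in this way down to level $0$. For the first $g$ splittings the packets have at least $N$ members, and we use Lemma~\ref{L:join}(2). We arrive at a packet of level $h$.

Each of the gates just added passes at most one output to the next generation. So these gates form disjoint trees, one rooted at each member of the level $h$ packet. The trees meet the rest of the graph only through first-generation black vertices, which are at distance $2g-1$ from the roots. Hence the members of this packet are at mutual distance greater than $g$. The remaining $h$ splittings, done arbitrarily, add one tree, attached by one edge to each member. Any new cycle contains an old path between two members, so the girth stays above $g$.

At the end of this step the free outputs are partitioned into packets of level less than $\ell$. The number of units is $q^{L-\ell+1}\geq2q^\ell N$, because $L\geq2\ell+h$.

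\emph{Step 3: converting the other packets.} Take a packet of level $t$ with $1\leq t<\ell$. If an output carrying $y$ is joined to a new gate together with $q-1$ units, we get $q$ outputs carrying
\[
y^*=-y-(q-1)S.
\]
Note that $y^{**}=y$. Apply the same operation to each of the new outputs, and so on, for $h$ generations in all. Since $h$ is even, this turns the given output into a \emph{bundle} of $N$ outputs carrying $y$, and it uses up $N-1$ units. Do this for every member of the packet. More than $\Delta$ units remain at all times, so each join can be made by Lemma~\ref{L:join}(1).

We now have a family of $q^t$ bundles whose values add up to $(-1)^tS$. Group them into $q$-tuples. For each tuple take $N$ new gates, and join the $i$th bundle to their $i$th inputs by Lemma~\ref{L:join}(2). These $N$ gates all compute the same value, so their outputs form $q$ bundles. In total we obtain $q$ families of $q^{t-1}$ bundles, and the values in each family add up to $(-1)^{t-1}S$. Bundles always have size $N$, so we can repeat this. After $t$ rounds we have $q^tN$ units.

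The packet has disappeared and the number of units has increased. We may therefore treat all the remaining packets in turn, and at the end every free output is a unit.

In Steps 1 and 2 at most $q^{L-t}$ packets of level $t$ arise, so these steps use at most $Lk$ gates. In Step 3 a packet of level $t$ uses at most $q^tN+tq^{t-1}N\leq LNq^t$ gates, and the sizes of the packets add up to at most $k$. This gives the bound on gates. Every gate can be reached from a free input, and any one free output depends on all the free inputs, so the network is connected.
\end{proof}

A \emph{wire of weight $\omega$} is a connected bipartite partial graph of girth greater than $g$ with the following two properties. It has exactly two free half-edges, at a black vertex $b_0$ and a white vertex $w_0$ whose distance is at least $g$. Its biadjacency matrix $U$ is unimodular, with $(U^{-1})_{w_0b_0}=-\omega$.

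Suppose that the ends of a wire are attached to vertices $v,v'$ of another graph. The adjacency matrix of the wire has inverse $\left(\begin{smallmatrix}0&(U^{-1})^T\\U^{-1}&0\end{smallmatrix}\right)$. So eliminating the wire adds $\omega$ to the entries $(v,v')$ and $(v',v)$, or $2\omega$ to the entry $(v,v)$ if $v=v'$, and changes nothing else. In other words, it leaves an edge of weight $\omega$.

\begin{proposition}\label{P:wire}
Let $\omega\in\{1,-q\}$, let $L\geq5h$ be even, and let $k=q^L$. There is $m_0\leq3LNk$ such that for every integer $m\geq0$ there is a wire of weight $\omega$ with $m_0+rm$ vertices of each color.
\end{proposition}

\begin{proof}
Start from the network of Proposition~\ref{P:sum}, where now $S=\sum\xi_i$. We extend it by moves of the following form. Join $q$ units to a new gate, whose outputs then carry $-qS$. Join each of $j$ of these outputs to a further new gate, together with $q-1$ units that existed before the move. The outputs of these further gates are units.

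For $j=q-1$, the net effect is to replace one unit by an output carrying $-qS$. We call this a \emph{lowering move}. For $j=q$, the values on the free outputs are unchanged. We call this an \emph{idle move}. It adds a tree made of $r$ gates, joined to $q^2$ old units.

We have $k\equiv1\equiv\omega\pmod r$. Make $(k-\omega)/r$ lowering moves, let $m_0\leq 2LNk+qk$ be the resulting number of gates, and then make $m$ idle moves. There are at least $k/2$ units before each move. So by Lemma~\ref{L:join}(1), whenever we need a unit, there are at least
\begin{equation}\label{E:choices}
k/2-q^2-\Delta\geq k/4
\end{equation}
choices that keep the girth above $g$. The transfer matrix is now $u\one^T$, where $u_i\in\{1,-q\}$, both values occur, and $\sum u_i=\omega$.

Join an output with $u_i=\omega$ to a free input by Lemma~\ref{L:join}(1). Join the other free outputs to the other free inputs by Lemma~\ref{L:join}(2), and then undo the first join. The two free half-edges are at distance at least $g$, since the closed graph had girth greater than $g$. Number the inputs and outputs so that output $i$ is joined to input $i$ for $i\geq2$. Then $u_1=\omega$ and $\sum_{i\geq2}u_i=0$.

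Let a prime denote omission of the index $1$. The biadjacency matrix is $U=U_0+\Pin'\Pout'$, so by \eqref{E:T},
\[
\det U=\det(I+\Pout'U_0^{-1}\Pin')=\det(I-u'\one^T)=1-\sum_{i\geq2}u_i=1.
\]
Evaluate the network at $\xi_1=1$ and $\xi_i=u_i$ for $i\geq2$. Then $S=1$, so $\Pout w=u$, and
\[
Uw=U_0w+\Pin'u'=-\Pin\xi+\Pin'u'=-e_{b_0},
\]
where $e_{b_0}$ is the standard basis vector. The $w_0$ coordinate of $w$ is $u_1=\omega$, and thus $(U^{-1})_{w_0b_0}=-\omega$.
\end{proof}

\section{Undirected graphs: proof of Theorem~\ref{T:sym}}\label{S:sym}

It remains to prove part (2). We may fix the class of $n$ modulo $2r$, and choose $Q$ and $x$ as in the definition of admissibility. Fix $0<\delta<\min(1/2,\epsilon/r)$. Put $g=\lfloor c\log n\rfloor$, where $c=c(r,\epsilon)>0$ is small enough that $N\leq n^{\delta/8}$ for large $n$. Implied constants may depend on $r$, $\epsilon$ and $G$.

\emph{Step 1: a balanced matrix.} By a theorem of Wall \cite[Theorem 6]{Wall}, every nondegenerate quadratic form on a finite abelian group is the discriminant form of a nonsingular even matrix. Choose such a matrix $A$ for $(G,Q)$. By adding a block $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, we may assume that its size $s$ is at least $2$.

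Write $x=[Av/r]$ with $v\in\Z^s$. Since $x$ has order $r$, so does $v$ in $(\Z/r\Z)^s$. The group $\mathrm{SL}_s(\Z)$ is transitive on the elements of order $r$ in $(\Z/r\Z)^s$. So after a change of basis $A\mapsto Z^TAZ$, $v\mapsto Z^{-1}v$, we have $v\equiv\one\pmod r$. Then $A$ is balanced and $x_A=x$.

If $s$ is odd, replace $A$ by the balanced even matrix
\[
\begin{pmatrix}A+2q^2e_1e_1^T&qe_1&qe_1\\ qe_1^T&0&1\\ qe_1^T&1&0\end{pmatrix},
\]
and $s$ by $s+2$. Eliminating the last two indices gives back the old matrix, so $(G,Q,x)$ is unchanged. Call the last index $z$. Its row is nonnegative and has sum $r$. Call all other indices \emph{large}, and if $s$ is even call every index large. The number of large indices is even. By admissibility and Section~\ref{S:nec},
\begin{equation}\label{E:par}
s\equiv n\equiv \one^TA\one/r\pmod2.
\end{equation}

\emph{Step 2: a weighted multigraph.} Every integer is a sum of terms equal to $1$ or $-q$. So $A$ is the weighted adjacency matrix of a multigraph $Y$ with edge weights in $\{1,-q\}$, where a loop contributes twice its weight. We take $z$, if present, to have exactly $r$ edges, all of weight $1$. A \emph{null set} consists of $r$ parallel edges or loops, $q$ of weight $1$ and one of weight $-q$. Adding a null set does not change $A$. Add one between every two distinct large vertices.

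Degrees in $Y$ are counted without weights. Since both weights are $1$ modulo $r$, every degree is divisible by $r$, and the sum of the degrees is $\one^TA\one$ modulo $2r$. Let $k=q^{5h+1}$. The exponent is odd, so $r$ divides $k+1$. For large $n$, the numbers $d_v=(k+1-\deg v)/r$, for large vertices $v$, are therefore nonnegative integers. There is an even number of large vertices, and $z$ is present exactly when $s$ is odd. Hence, by \eqref{E:par},
\[
\sum_v d_v\equiv s-\one^TA\one/r\equiv0\pmod2.
\]
List each large vertex $v$ a total of $d_v$ times, divide the list into pairs, and add a null set for each pair. Now $Y$ is connected and each large vertex has degree $k+1$.

\emph{Step 3: a regular graph.} Choose a perfect matching of the large vertices by edges of weight $1$. Replace every other edge of $Y$ by a wire of the same weight, and call the resulting unweighted graph $Y'$. Its adjacency matrix is balanced and even, and eliminating the wires gives $A$.

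Next, for each matching edge $vv'$, delete $v$ and $v'$ and insert the network of Proposition~\ref{P:sum} with $L=5h+1$. Join its inputs to the $k$ other neighbors $\alpha_1,\dots,\alpha_k$ of $v$, and its outputs to the $k$ other neighbors $\beta_1,\dots,\beta_k$ of $v'$. These neighbors all lie in wires. The result is a connected $r$-regular graph $X$.

By \eqref{E:T}, eliminating the network from $X$ adds an edge of weight $T_{ij}=-1$ between $\beta_i$ and $\alpha_j$, for all $i,j$. Eliminating $\{v,v'\}$ from $Y'$ has the same effect. So $X$ and $Y'$ reduce to a common matrix. By Lemma~\ref{L:schur}, the adjacency matrix $M$ of $X$ satisfies
\[
(\cok M,Q_M,x_M)\simeq(G,Q,x).
\]
A cycle of $X$ either stays inside one wire or one network, or crosses a wire from end to end. Hence the girth is at least $g+1>c\log n$, and in particular $X$ is simple.

\emph{Step 4: the number of vertices.} For all the wires but one, use Proposition~\ref{P:wire} with $L=5h$ and $m=0$. There are $O(N^5)$ of these wires and $O(1)$ networks, each with $O(N^6\log N)$ vertices. For the last wire, use a width $K$ that is an even power of $q$ with $n^{1-\delta}\leq K\leq q^2n^{1-\delta}$. This is allowed since $K\geq N^5$. If that wire has no idle moves, the number of vertices of $X$ is
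\[
n_1=O(N^{12}+NK\log n)=o(n).
\]
By \eqref{E:inv}, we have $n_1/2r=Q(x)=n/2r$ in $\Q/\Z$. So $m=(n-n_1)/2r$ is a positive integer. Using $m$ idle moves in the last wire gives exactly $n$ vertices.

\emph{Step 5: counting.} Fix the whole construction except for the idle moves and the closing of the last wire, and label its vertices $1,\dots,n_1$. The other $2rm$ labels can be partitioned into $m$ blocks of size $2r$ in
\[
\frac{(2rm)!}{m!\,(2r)!^m}\geq n^{(2r-1)m}e^{-O(n)}
\]
ways. Order the blocks by their least elements, and label the tree of the $i$th idle move by the $i$th block according to a fixed rule.

By \eqref{E:choices}, each move can be made in at least $(K/4)^{q^2}$ ways, and only $O(1)$ of these give the same set of new edges. This set can be read from the final graph, as the edges that leave the block from its black vertices. So each partition gives at least $K^{q^2m}e^{-O(n)}$ distinct graphs. A given graph comes from at most $2^{rn}$ partitions, because the blocks are the components of one of its subgraphs. Since $q^2+2r-1=r^2$, the number of graphs is at least
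\begin{equation}\label{E:count}
n^{(r^2-\delta q^2)m}e^{-O(n)}.
\end{equation}
As $m=(1-o(1))n/2r$ and $\delta<\epsilon/r$, this exceeds $n^{(r/2-\epsilon)n}$ for large $n$. \qed

\begin{proof}[Proof of Corollary~\ref{C:groups}]
Let $Q$ be any nondegenerate form on $G$, and let $x$ have order $r$. Then $2rQ(x)=r\langle x,x\rangle=0$, so $Q(x)=n/2r$ for a unique class $n$ modulo $2r$. By Theorem~\ref{T:sym}, we must decide whether $Q$ and $x$ can be chosen with $n\equiv\rk_2G\pmod 2$.

Every $G$ has a nondegenerate form. Indeed, decompose $G$ into cyclic groups of prime power order $d$, and take the orthogonal sum of the forms $j^2/d$ for odd $d$ and $j^2/2d$ for even $d$. Call this a standard form. If $r$ is odd, then $0=Q(rx)=rn/2$ forces $n$ to be even, which gives case (1).

Let $r$ be even, and let $y$ be the component of $x$ in $G_2$. It has order $2^e$, and
\[
n/2=\langle (r/2)x,x\rangle=2^{e-1}\langle y,y\rangle\quad\text{in }\Q/\Z.
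\]
If $n$ is odd, the pairing is perfect on the subgroup generated by $y$, so this subgroup is a direct summand. Conversely, a generator of a summand $\Z/2^e\Z$ in a standard form gives odd $n$.

If $n$ is even, consider the perfect pairing $(2^{e-1}u,2^{e-1}v)\mapsto2^{e-1}\langle u,v\rangle$ on $2^{e-1}G_2$. The nonzero element $2^{e-1}y$ pairs trivially with itself, so this group has order at least $4$. Conversely, if it has order at least $4$, then $G_2$ has either a cyclic summand of order greater than $2^e$ or two of order $2^e$. In a standard form, take $y$ of order $2^e$ in the large summand, or the sum of the two generators. Either choice gives even $n$. This proves cases (2) and (3).

For the last statement, take $G=\Z/r\Z$, $x=1$ and $Q(j)=nj^2/2r$.
\end{proof}

\section{Directed graphs: proof of Theorem~\ref{T:dir}}\label{S:dir}

We follow Section~\ref{S:sym}, with the same $\delta,g,k$ and $K$, and keep all graphs bipartite. Fix the class of $n$ modulo $r$ and a pair $(x,\chi)$ counted by $\kappa_n(G)$. Write $G=\cok A$ with $A$ square of size $s\geq2$. Then $x=[Av/r]$ and $\chi([y])=\lambda^Ty$, for integer vectors $v$ and $\lambda$ of order $r$ modulo $r$. Changing bases separately in the source and the target, we can arrange that $v\equiv\lambda\equiv\one\pmod r$. Thus $A$ is balanced, $x_A=x$ and $\chi_A=\chi$.

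Let $Y$ be a bipartite multigraph with weights in $\{1,-q\}$ and weighted biadjacency matrix $A$, containing a null set between each black and each white vertex. All vertices are now large. The integers $d_v=(k+1-\deg v)/r$ have the same sum over the two colors. So we can make all degrees equal to $k+1$ by adding null sets between vertices of opposite colors.

Carry out Step 3, attaching the black end of each wire to the white endpoint of its edge, and taking $v$ to be the black endpoint of each matching edge $vv'$. The graph $X$ is then bipartite and $r$-regular, with girth greater than $g$. The same eliminations can be performed on biadjacency matrices. By Lemma~\ref{L:schur}, the biadjacency matrix $M$ of $X$ satisfies $(\cok M,x_M,\chi_M)\simeq(G,x,\chi)$.

With no idle moves, $M$ has size $n_1=o(n)$, and $n_1\equiv\chi(x)\equiv n\pmod r$ by \eqref{E:inv}. Making $m=(n-n_1)/r$ idle moves gives size $n$. In Step 5, each block now has $r$ row labels and $r$ column labels, and the number of partitions is $(rm)!^2/(m!\,r!^{2m})\geq n^{(2r-1)m}e^{-O(n)}$. So \eqref{E:count} is again a lower bound. Since $m=(1-o(1))n/r$, it exceeds $n^{(r-\epsilon)n}$ for large $n$. \qed

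\section{Distributions at primes dividing $r$: proof of Theorem~\ref{T:law}}\label{S:law}

In this section $n\to\infty$ with $n\equiv a\pmod r$, and $c_P=\prod_{p\in P}\prod_{j\geq1}(1-p^{-j})$. For a finite abelian $P$-group $V$ and $\psi\in\Sur(V,\Z/r\Z)$, put
\[
\mu(V,\psi)=\#\{y\in V[r]:\psi(y)=a\}.
\]
We first show that
\begin{equation}\label{E:NW}
\lim\E\,\#\{F\in\Sur(\cok D_n,V):\psi F=\chi_{D_n}\}=\mu(V,\psi).
\end{equation}
Any such $F$ sends $x_{D_n}=[\one]$ to an element counted by $\mu(V,\psi)$, so \eqref{E:NW} holds when $\mu(V,\psi)=0$. Otherwise, write $\psi^{-1}(1)=\gamma+H$ with $H=\ker\psi$, and let $d=\gcd(a,r)$. Then $\mu(V,\psi)=|H[r]|$. Also $d\in\psi(V[r])$, which gives $dr\gamma\in rH$.

We now use \cite[Theorem 5.1]{NW}. It states that if $\gamma$ generates $V/H$, $r(V/H)=0$ and $dr\gamma\in rH$, then the expected number of surjections $\cok D_n\to V$ taking the coset $\chi_{D_n}^{-1}(1)$ onto $\gamma+H$ tends to $|H[r]|$ as $n\to\infty$ through multiples of $d$. These surjections are exactly the maps $F$ in \eqref{E:NW}, so \eqref{E:NW} follows.

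Next we compute the same moments for the proposed limit. Let $\Phi_{V,\psi}(G)$ be the number of pairs $(F,x)$ with $F\in\Sur(G,V)$, with $x\in G$ of order $r$, and with $\psi F(x)=a$. We claim that, summing over finite abelian $P$-groups,
\begin{equation}\label{E:mass}
\sum_G\frac{c_P\,\Phi_{V,\psi}(G)}{|\Aut(G)|}=\mu(V,\psi).
\end{equation}
Let $R=\prod_{p\in P}\Z_p$, and let $Z$ be a Haar random $s\times s$ matrix over $R$. Almost surely $Z$ is injective. The elements of order $r$ in $\cok Z$ then correspond, by $v\mapsto[Zv/r]$, to the classes $v\in R^s/rR^s$ of order $r$ with $Zv\in rR^s$.

Fix a representative $v$ of a class of order $r$, and a surjection $F:R^s\to V$. The event $FZ=0$ has probability $|V|^{-s}$. Given this event, $Zv$ is Haar distributed in $\ker F$, because $v$ is part of a basis. We need $Zv$ to lie in
\[
\{ry\ :\ y\in R^s,\ F(y)\in V[r],\ \psi F(y)=a\},
\]
which has relative measure $r^{-s}\mu(V,\psi)$ in $\ker F$. As $s\to\infty$, there are $(1-o(1))|V|^s$ choices of $F$ and $(1-o(1))r^s$ choices of the class of $v$. So $\E\,\Phi_{V,\psi}(\cok Z)\to\mu(V,\psi)$. By the formula of Friedman and Washington \cite{FW}, $\P(\cok Z\simeq G)$ is at most $1/|\Aut(G)|$ and tends to $c_P/|\Aut(G)|$. Fatou's lemma shows that the sum in \eqref{E:mass} is finite, and dominated convergence then gives \eqref{E:mass}.

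Taking $V=\Z/r\Z$ and $\psi$ the identity, we see that $\nu(G)=c_P\kappa_a(G)/|\Aut(G)|$ is a probability measure. Now let $W$ be a finite abelian $P$-group. Given $\chi\in\Sur(G,\Z/r\Z)$, a surjection $f:G\to W$ is the same as a surjection $(f,\chi)$ onto a subgroup $V\leq W\times\Z/r\Z$ that projects onto both factors. Sum \eqref{E:NW} and \eqref{E:mass} over these $V$, with $\psi$ the second projection. We get
\[
\lim\E\,|\Sur(\cok D_n,W)|=\sum_G\nu(G)|\Sur(G,W)|=\sum_V\mu(V,\psi)=:M_W.
\]
By Goursat's lemma, the number of such $V$ is $\sum_{j\mid r}|\Sur(W,\Z/j\Z)|=|W[r]|$, and each contributes at most $|W[r]|$. Let $t_{p,i}$ be the dimension of $p^{i-1}W/p^iW$ over $\Z/p\Z$, for $i\geq1$. Since $2t\leq\binom t2+3$ for every integer $t\geq 0$,
\[
M_W\leq|W[r]|^2=\prod_{p^i\mid r}p^{2t_{p,i}}\leq r^3\prod_{p,i}p^{\binom{t_{p,i}}2}=r^3|\wedge^2W|.
\]

Wood's theorem \cite[Theorem 3.1]{WoodCL} states the following. Suppose that two sequences of random finitely generated abelian groups have the same limiting $W$-moments, bounded by $|\wedge^2W|$, for all finite abelian $W$ of exponent dividing $b$. Then their reductions modulo $b$ have the same limiting probabilities. To remove the factor $r^3$, replace each of $\cok D_n$ and a $\nu$-distributed group by the trivial group, independently, with probability $1-r^{-3}$. This divides every nontrivial moment by $r^3$, so the theorem applies. Undoing the mixture, we find that $\cok D_n$ and $\nu$ have the same limiting probabilities modulo any $b$ whose prime factors lie in $P$.

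Finally, take $b=|G|\prod_{p\in P}p$. A finitely generated abelian group has reduction $G$ modulo $b$ exactly when its $P$-part is $G$. This proves the theorem. \qed

\medskip

For example, let $r=3$ and $P=\{3\}$, so that $c_P\approx0.560$. Along $n$ not divisible by $3$, the group $\Z/3\Z$ has limiting probability $c_P$. Along multiples of $3$ it never occurs, while $\Z/9\Z$ and $(\Z/3\Z)^2$ have limiting probabilities $2c_P/3$ and $c_P/3$.

We have not determined the corresponding law for undirected graphs. Also, the graphs of Theorem~\ref{T:sym} have two-edge cuts, and we do not know whether a fixed finite Smith group can occur along a family of expanders whose girth tends to infinity.

\begin{thebibliography}{99}

\bibitem{BD} J.~F. Brock and N.~M. Dunfield, Injectivity radii of hyperbolic integer homology 3-spheres, \emph{Geom. Topol.} 19 (2015), 497--523.

\bibitem{ES} P.~Erd\H{o}s and H.~Sachs, Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl, \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe} 12 (1963), 251--257.

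\bibitem{FW} E.~Friedman and L.~C. Washington, On the distribution of divisor class groups of curves over a finite field, in \emph{Th\'eorie des nombres (Quebec, 1987)}, de Gruyter, 1989, 227--239.

\bibitem{Huang} J.~Huang, Invertibility of adjacency matrices for random $d$-regular graphs, \emph{Duke Math. J.} 170 (2021), 3977--4032.

\bibitem{Kam} H.~Kammeyer, A counterexample to the determinant approximation conjecture, arXiv:2609.15567.

\bibitem{LLR} C.-K. Li, J.~S.-J. Lin and L.~Rodman, Determinants of certain classes of zero-one matrices with equal line sums, \emph{Rocky Mountain J. Math.} 29 (1999), 1363--1385.

\bibitem{LOSD} C.-K. Li, D.~D. Olesky, D.~P. Stanford and P.~van den Driessche, Minimum positive determinant of integer matrices with constant row and column sums, \emph{Linear Multilinear Algebra} 40 (1995), 163--170.

\bibitem{McKay} B.~D. McKay, Spanning trees in regular graphs, \emph{European J. Combin.} 4 (1983), 149--160.

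\bibitem{Mes} A.~M\'esz\'aros, The distribution of sandpile groups of random regular graphs, \emph{Trans. Amer. Math. Soc.} 373 (2020), 6529--6594.

\bibitem{Newman} M.~Newman, Combinatorial matrices with small determinants, \emph{Canad. J. Math.} 30 (1978), 756--762.

\bibitem{NW} H.~H. Nguyen and M.~M. Wood, Cokernels of adjacency matrices of random $r$-regular graphs, arXiv:1806.10068.

\bibitem{Upfal} E.~Upfal, An $O(\log N)$ deterministic packet-routing scheme, \emph{J. ACM} 39 (1992), 55--70.

\bibitem{Wall} C.~T.~C. Wall, Quadratic forms on finite groups, and related topics, \emph{Topology} 2 (1963), 281--298.

\bibitem{WoodS} M.~M. Wood, The distribution of sandpile groups of random graphs, \emph{J. Amer. Math. Soc.} 30 (2017), 915--958.

\bibitem{WoodCL} M.~M. Wood, Random integral matrices and the Cohen--Lenstra heuristics, \emph{Amer. J. Math.} 141 (2019), 383--398; arXiv:1504.04391.

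\end{thebibliography}

\end{document}
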